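# ALIGNING A DIRECT SEARCH MESH WITH A HIDDEN LATTICE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider black boxes that round their input to an unknown lattice in $\mathbb{R}^n$, with convex rounding cells, and ask whether the points revealed by local polling generate the lattice. Polling along uniformly random directions can remain in a proper sublattice for exponentially many iterations. We show that this cannot happen when the directions are drawn uniformly from the rounding cell.

If the quotient by a sublattice needs $k\ge1$ generators, the first neighbor met along such a direction lies outside the sublattice with probability at least $\max\{1,k/6\}/n$. Hence $O(n\log n)$ random neighbors generate the lattice, and some $O(n\log\log n)$ neighbors always do. For orthogonal projection, the recently announced logarithmic Brunn–Minkowski inequality improves the probability to $k/n$ and the number of random neighbors to $(1+o(1))\,n\ln n$. Both of these bounds are attained by $\mathbb{Z}^n$.

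**Keywords:** Derivative-free optimization, direct search, rounding, lattices, Voronoi cells, cone-volume measure.

**AMS Subject Classification (2020):** 90C56, 52C07, 52C22, 52A40, 11H06.

## 1. The local alignment problem

A black box that rounds its input restricts an optimizer to a discrete set which the optimizer does not know. Vicente [14] formulated direct search in this setting and asked when a pattern search could align its mesh with the hidden set. When that set is a lattice, the natural mesh is the group generated by the rounded steps observed so far. This suggests the question studied here: *can local polling be trapped in a proper sublattice, and how many polls does it take to generate the whole lattice?*

Let $n\ge2$, place the current iterate at the origin, and let $P:\mathbb{R}^n\to\mathcal L$ be the rounding map. We assume throughout:

**(A1)** The set $\mathcal L$ is a lattice of rank $n$.

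**(A2)** There is a convex polytope $V=-V$ whose translates by $\mathcal L$ tile $\mathbb{R}^n$, and $y\in P(y)+V$ for all $y$.

If $P$ is the orthogonal (nearest point) projection, then $V$ is the Voronoi cell. Rounding in a skew basis is also covered, and the tiling need not be face-to-face. Every rounded objective $f\circ P$ is constant on the interior of $V$, so we call $V$ the *plateau*.

For $v\in\mathcal L$, the set $F_v=V\cap(v+V)$ is nonempty exactly when $v\in2V$, and then it contains $v/2$. We call $v$ a *neighbor* if $F_v$ has dimension $n-1$, and write $\mathcal N$ for the finite set of neighbors. In the orthogonal case these are the Voronoi-relevant vectors. The sets $F_v$, $v\in\mathcal N$, partition the boundary of $V$ up to sets of lower dimension. By following a generic segment between two tiles, one sees that $\mathcal N$ generates $\mathcal L$.

Let $Y$ be uniform in $V$. Almost surely, the ray from $0$ through $Y$ leaves $V$ through a unique $F_v$. We call this $v$ the *exit neighbor*. Its distribution is given by cone volumes:

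$$\mu(v)=\frac{\operatorname{vol}\operatorname{conv}(\{0\}\cup F_v)}{\operatorname{vol}V},\qquad v\in\mathcal N.$$

For a subgroup $M\subseteq\mathcal L$, let $k(M)$ be the least number of generators of $\mathcal L/M$, and set

$$w(M)=n\,\mu(\mathcal N\setminus M).$$

Our main inequality is

$$w(M)\ \ge\ \kappa\,k(M)\qquad\text{for every subgroup }M\subseteq\mathcal L. \tag{1}$$

We prove it with $\kappa=1/6$ under A1–A2, using only classical tools. For orthogonal projection we obtain the optimal value $\kappa=1$ from the logarithmic Brunn–Minkowski inequality, proved in the recent preprint [12]. We then show that (1) makes $(1/\kappa+o(1))\,n\ln n$ independent exit neighbors sufficient to generate $\mathcal L$. Only the results that use $\kappa=1$ depend on [12].

The closest earlier result is the subspace concentration inequality for symmetric polytopes [8, 9]. For a Voronoi cell, it gives (1) with $\kappa=1$ when $M$ is the intersection of $\mathcal L$ with a linear subspace. It says nothing about sublattices of finite index, which are the obstacle to alignment once the observed steps span $\mathbb{R}^n$.

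Dadush and Bonifas [5] bound the number of Voronoi facets crossed by a randomly translated segment. Our proof that $w(M)\ge1$ for proper $M$ is a variant of their argument. That bound alone leads only to $O(n^2\log n)$ samples. Generating sets of $O(n\log n)$ Voronoi-relevant vectors were known to exist (see [10, Corollary 2.6] and the remark after it, credited to Dadush, which concern a stronger property). We reduce the number needed for generation to $O(n\log\log n)$.

If one may instead sample lattice points from very large windows, then $O(n)$ of them generate the lattice with constant probability [7]. Our question concerns the points adjacent to the iterate. For the recovery of unstructured finite sets from nearest-point queries, see [2].

## 2. A plateau polling approach

The step size in [14] oscillates between an inner and an outer value. The method below narrows such a bracket along a single direction drawn from the plateau.

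**Algorithm 2.1 (Plateau polling).**

**Step 0 (initialization):** Choose an integer $m\ge1$ and $\eta\in(0,1)$. Perform Steps 1 and 2 independently $m$ times.

**Step 1 (direction):** Draw $Y$ uniformly from $V$.

**Step 2 (bracketing):** Starting from $\alpha=1$, double $\alpha$ until $P(\alpha Y)\ne0$. Then bisect until
$$P(\alpha_{in}Y)=0\ne P(\alpha_{out}Y),\qquad \alpha_{in}<\alpha_{out}\le(1+\eta)\alpha_{in}.$$
Record $P(\alpha_{out}Y)$.

**Step 3 (mesh):** Return the recorded vectors as generators of the mesh.

Step 1 does not require a description of $V$. Suppose we know $0<r\le R$ such that $V$ lies between the centered balls of these radii. The *null test* "$P(y)=0$?" decides membership in $V$ away from its boundary. Random walk methods [6] then sample $Y$ within total variation distance $\delta$, using a number of null tests polynomial in $n$, $\log(R/r)$, and $1/\delta$.

Step 2 takes $O(\log(2/\eta))$ projections in expectation, because $\Pr[2^jY\in V]=2^{-jn}$. Its accuracy is controlled by the next lemma.

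**Lemma 2.1.** *Let $v\in\mathcal N$ and $\eta\in(0,1)$. For all $y\in F_v$ outside a fraction at most $2n\eta$ of its area, $sy\in\operatorname{int}(v+V)$ whenever $1<s\le1+\eta$. Consequently, Step 2 records the exit neighbor with probability at least $1-2n\eta$.*

**Proof:** Let $\theta=2\eta/(1+\eta)$. The points $y=(1-\theta)y'+\theta v/2$, with $y'\in F_v$, fill a fraction $(1-\theta)^{n-1}\ge1-2n\eta$ of $F_v$. For each of them,
$$(1+\eta)y=(1-\eta)y'+\eta v\in\operatorname{int}(v+V).$$
Convexity gives the first claim. Almost surely no rational multiple of $Y$ is on the boundary of $V$. Hence $\alpha_{out}Y=sy$, where $y$ is the exit point and $1<s\le1+\eta$. Given the exit neighbor $v$, the point $y$ is uniform in $F_v$, and the second claim follows. ■

Some black boxes do not disclose the rounded point. In the orthogonal case, null tests can replace Step 2.

**Lemma 2.2.** *Let $P$ be orthogonal, let $r,R$ be known, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$ over $Y$, its exit neighbor can be computed within distance $\varepsilon r$ from $O(n\log(nR/(r\varepsilon\delta)))$ null tests.*

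**Proof:** Let $N$ be the norm with unit ball $V$. It is $1/r$-Lipschitz. If $v$ is the exit neighbor, then $g=\nabla N(Y)=2v/\|v\|^2$, so $v=2g/\|g\|^2$ and $\|g\|\ge1/R$. Since
$$\left\|\frac{g}{\|g\|^2}-\frac{g'}{\|g'\|^2}\right\|=\frac{\|g-g'\|}{\|g\|\,\|g'\|},$$
it suffices to find each coordinate of $g$ within $\gamma=\varepsilon r/(4\sqrt nR^2)$.

Set $t=\gamma\delta r^2/(4n^2)$. By convexity, almost surely,
$$0\le\frac{N(Y+te_j)-N(Y)}{t}-\partial_jN(Y)\le\partial_jN(Y+te_j)-\partial_jN(Y).$$
Because $(1-t/r)V+te_j\subseteq V$, the laws of $Y$ and $Y+te_j$ are within total variation distance $nt/r$. The right-hand side therefore has mean at most $2nt/r^2$. By Markov's inequality, with probability at least $1-\delta$ all $n$ difference quotients have error at most $\gamma/2$. It remains to compute $n+1$ values of $N$, all in $[0,2]$, within $\gamma t/4$. Bisection does this at the stated cost. ■

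## 3. Analysis of the polling method

We first interpret $w(M)$ as a rate of volume growth. For a subgroup $M$ of finite index, let $\pi:\mathbb{R}^n\to\mathbb{R}^n/M$ be the quotient map and let $U=\pi(\operatorname{int}V)$. Then $\operatorname{vol}U=\operatorname{vol}V$. The translates of $U$ by the elements of $\mathcal L/M$ are pairwise disjoint and cover almost all of the torus $\mathbb{R}^n/M$.

**Lemma 3.1.** *If $M$ has finite index then, as $t\downarrow0$,*
$$\operatorname{vol}\pi((1+t)V)\le\big(1+t\,w(M)+O(t^2)\big)\operatorname{vol}V.$$

**Proof:** The shell $(1+t)V\setminus V$ is the union over $v\in\mathcal N$ of the sets $\{sy:y\in F_v,\ 1<s\le1+t\}$. The set indexed by $v$ has volume $((1+t)^n-1)\mu(v)\operatorname{vol}V$. By Lemma 2.1, all but a fraction $2nt$ of it lies in $v+V$. If $v\in M$, then $\pi(v+V)=\pi(V)$, so this set adds only $O(t^2)$ to the volume of $\pi(V)$. Summing over $v\notin M$ gives the result. ■

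The central step shows that, if $w(M)$ is small, the lattice points near the origin occupy few cosets of $M$. We use Plünnecke's inequality (see [13]) in the following form. *If $A,B$ are finite nonempty subsets of an abelian group, $|A+B|\le K|A|$, and $h$ is a positive integer, then some nonempty $X\subseteq A$ satisfies $|X+B^{(h)}|\le K^h|X|$.* Here $B^{(h)}$ is the sum of $h$ copies of $B$.

**Lemma 3.2.** *If $M$ has finite index and $s>0$, then $|\pi(\mathcal L\cap sV)|\le e^{s\,w(M)}$.*

**Proof:** Let $Z=\mathcal L\cap sV$. For a positive integer $h$, consider the finite group $G=\pi(h^{-1}\mathcal L)$ and its subset $B=\pi(h^{-1}Z)$. Since $U+B\subseteq\pi((1+s/h)V)$, Lemma 3.1 gives
$$K_h:=\frac{\operatorname{vol}(U+B)}{\operatorname{vol}U}\le1+\frac{s\,w(M)}h+O(h^{-2}).$$

For $y$ in the torus, put $A_y=\{a\in G:y+a\in U\}$. This set is nonempty for almost every $y$, and $A_y+B=\{a\in G:y+a\in U+B\}$. Thus
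$$\int|A_y+B|\,dy=|G|\operatorname{vol}(U+B)=K_h\int|A_y|\,dy.$$
We can therefore fix $y$ with $A_y\ne\emptyset$ and $|A_y+B|\le K_h|A_y|$. Let $X\subseteq A_y$ be given by Plünnecke's inequality.

We have $\pi(Z)\subseteq B^{(h)}$. The sets $X+a$, $a\in\pi(Z)$, are pairwise disjoint, because $y+X+a\subseteq U+a$. Hence
$$|\pi(Z)|\,|X|\le|X+B^{(h)}|\le K_h^h\,|X|.$$
Divide by $|X|$ and let $h\to\infty$. ■

For the sharp constant we use the logarithmic Minkowski inequality. It is equivalent, by [4], to the logarithmic Brunn–Minkowski inequality of [12]. For a Voronoi cell $V$, whose facet $F_v$ has normal $v$, it states that every convex body $W=-W$ satisfies
$$\sum_{v\in\mathcal N}\mu(v)\ln\frac{h_W(v)}{h_V(v)}\ \ge\ \frac1n\ln\frac{\operatorname{vol}W}{\operatorname{vol}V}, \tag{2}$$
where $h_W(v)=\max_{y\in W}\langle y,v\rangle$.

**Theorem 3.1.** *Assume A1–A2 and let $M$ be a proper subgroup of $\mathcal L$. Then*
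$$w(M)\ge\max\{1,\ k(M)/6\}.$$
*If $P$ is orthogonal then, by (2), $w(M)\ge k(M)$.*

**Proof:** Write $k=k(M)$. By the structure theorem for finitely generated abelian groups, there is a prime $p$ with $\mathcal L/(M+p\mathcal L)\cong\mathbb F_p^k$. Enlarging $M$ cannot increase $w(M)$. We may thus assume that $p\mathcal L\subseteq M$ and that $M$ has index $p^k$.

We first show that $w(M)\ge1$. Choose $v\in\mathcal N\setminus M$. The sets $U$ and $U+v$ are disjoint. Splitting this translation into $h$ equal steps gives
$$\operatorname{vol}U\le h\operatorname{vol}\big((U+v/h)\setminus U\big).$$
So the union of $U-v/(2h)$ and $U+v/(2h)$ has volume at least $(1+1/h)\operatorname{vol}V$. It lies in $\pi((1+1/h)V)$, since $\pm v/2\in V$. Apply Lemma 3.1 and let $h\to\infty$.

Next we show that $w(M)\ge k/6$, rounding at dyadic scales as in [11]. Let $j=\lceil\log_2p\rceil$. Since $pV$ tiles by $p\mathcal L$, every class of $\mathcal L/M$ has a representative $z\in pV\subseteq2^jV$. Choose $z_0,\dots,z_j\in\mathcal L$ with $2^{-i}z-z_i\in V$, taking $z_0=z$ and $z_j=0$. Then
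$$z=\sum_{i=0}^{j-1}2^i(z_i-2z_{i+1}),\qquad z_i-2z_{i+1}\in\mathcal L\cap3V.$$
The class of $z$ is determined by the classes of these $j$ digits. By Lemma 3.2,
$$p^k\le|\pi(\mathcal L\cap3V)|^j\le e^{3j\,w(M)}.$$
It remains to note that $\ln p\ge j/2$. This is checked directly for $p\le7$, and follows from $\ln p>(j-1)\ln2$ when $j\ge4$.

Finally, let $P$ be orthogonal and let $W$ be the Voronoi cell of $M$, so that $\operatorname{vol}W=p^k\operatorname{vol}V$. For $v\in\mathcal N$ we have $h_V(v)=\|v\|^2/2$. If $v\in M$, then $h_W(v)\le h_V(v)$. Otherwise $pv\in M$ gives $h_W(v)\le p\,h_V(v)$. Substituting in (2) yields $w(M)\ln p\ge k\ln p$. ■

The equality $w(M)=k$ holds for $\mathcal L=\mathbb{Z}^n$, with orthogonal projection, and $M=(2\mathbb{Z})^k\times\mathbb{Z}^{n-k}$.

Generating $\mathcal L$ means spanning $\mathcal L/p\mathcal L$ for all primes $p$ at once. Two further facts let us do this without losing a constant factor. The first is that
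$$n\text{ linearly independent neighbors generate a subgroup of index at most }n!. \tag{3}$$
Indeed, if the index is $I$, the convex hull of these vectors and their negatives has volume $2^nI\operatorname{vol}V/n!$, and it lies in $2V$.

The second fact is that, for large $p$, a subgroup of index $p$ can be hard to leave only when its neighbors lie in a hyperplane. The first step of the proof is the standard rectification argument of additive combinatorics [1].

**Lemma 3.3.** *Let $C>0$ and $Q=3^{\exp(2C)}$. If $M$ has prime index $p>Q$ and $\mathcal N\cap M$ spans $\mathbb{R}^n$, then $w(M)>C$.*

**Proof:** Suppose that $w(M)\le C$. Let $\chi:\mathcal L\to\mathbb F_p$ be a homomorphism with kernel $M$, and let $Z=\mathcal L\cap2V$. Lemma 3.2 gives $|\chi(Z)|\le e^{2C}$.

For each $\lambda\in\mathbb F_p$, list which third of $[0,1)$ contains the fractional part of $\lambda a/p$, as $a$ ranges over $\chi(Z)$. Since $p>Q$, two lists coincide. Taking a difference, we obtain $\lambda\ne0$ such that each $\lambda\chi(z)$, $z\in Z$, has an integer representative $\psi(z)$ with $|\psi(z)|<p/3$. The function $\psi$ is odd. Moreover,
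$$\psi(z+z')=\psi(z)+\psi(z')\qquad\text{whenever }z,\,z',\,z+z'\in Z, \tag{4}$$
because the two sides are congruent modulo $p$ and differ by less than $p$.

Choose $\rho>1$ with $\mathcal L\cap\operatorname{int}(2\rho V)=Z$. The open convex sets $u+\operatorname{int}(\rho V)$, $u\in\mathcal L$, cover $\mathbb{R}^n$. Two of them meet exactly when their centers differ by an element of $Z$. By the nerve theorem [3], the nerve of this cover is homotopy equivalent to $\mathbb{R}^n$. By (4), the map $(u,u')\mapsto\psi(u'-u)$ is an integer 1-cocycle on the nerve, and so it is a coboundary. Thus there is $\Psi:\mathcal L\to\mathbb{Z}$ with $\Psi(0)=0$ and
$$\Psi(u+z)-\Psi(u)=\psi(z)\qquad\text{for all }u\in\mathcal L,\ z\in Z.$$
As $Z$ generates $\mathcal L$, the map $\Psi$ is a homomorphism. It is nonzero because it reduces to $\lambda\chi$ modulo $p$. It vanishes on $\mathcal N\cap M$, which therefore cannot span $\mathbb{R}^n$. ■

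**Theorem 3.2.** *Let $v_1,v_2,\dots$ be independent with law $\mu$, and let $T$ be the least $m$ for which $v_1,\dots,v_m$ generate $\mathcal L$. As $n\to\infty$, uniformly over all $\mathcal L$ and $P$ satisfying A1–A2,*
$$\mathbb E\,T\le(6+o(1))\,n\ln n.$$
*If $P$ is orthogonal then, by (2), $\mathbb E\,T\le(1+o(1))\,n\ln n$. The same bounds hold for $T$ with probability $1-o(1)$.*

**Proof:** Let $\kappa\in\{1/6,1\}$ be the applicable constant in (1), and put $a=\kappa/n$. Let $M_m$ be the group generated by $v_1,\dots,v_m$, and define
$$k_0(m)=n-\operatorname{rank}M_m,\qquad k_p(m)=\dim_{\mathbb F_p}\mathcal L/(M_m+p\mathcal L)\quad(p\text{ prime}).$$
Note that $k_p(m)\ge k_0(m)$, with equality at $m=0$.

Call a process $X_m\in\{0,\dots,n\}$, adapted to the samples, *fast* if each step either leaves it unchanged or lowers it by one, the latter with conditional probability at least $aX_m$. Applying (1) to $\mathcal L\cap\operatorname{span}M_m$ and to $M_m+p\mathcal L$ shows that $k_0$ and every $k_p$ are fast. For a fast process and an integer $K\ge1$, the identity $x\binom{x-1}{K-1}=K\binom xK$ gives
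$$\mathbb E\binom{X_{m+1}}K\le e^{-aK}\,\mathbb E\binom{X_m}K.$$
It follows that
$$\Pr[X_m\ge K]\le(ne^{-am})^K. \tag{5}$$

Call a prime $p$ *exceptional* if $k_p(m)>k_0(m)$ for some $m$. Almost surely, exactly $n$ of the samples raise the rank. By (3), they generate a subgroup of index $I\le n!$. If $p\nmid I$, they are independent modulo $p$, and then $k_p(m)=k_0(m)$ for all $m$. Exceptional primes thus divide $I$, and there are at most $n$ of them.

List them as $p_1,p_2,\dots$ in the order of the first times $\tau_i$ at which $k_{p_i}>k_0$, breaking ties by size. Set $\tau_i=\infty$ if there is no $i$-th exceptional prime. Each $\tau_i$ is a stopping time, and $p_i$ is known at that time. For $1\le i\le n$, define
$$X^i_m=\begin{cases}k_0(m)&\text{if }m<\tau_i,\\ \max\{k_{p_i}(m)-1,\,0\}&\text{if }m\ge\tau_i.\end{cases}$$
When $\tau_i$ is finite, $k_{p_i}(\tau_i)=k_0(\tau_i)+1$, so the two formulas agree at $m=\tau_i$. Hence each $X^i$ is fast.

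Now fix $\varepsilon\in(0,1)$. Set $K=\lceil2/\varepsilon\rceil$, $C=2K/\varepsilon$, and $Q=3^{\exp(2C)}$, none of which depends on $n$. Let
$$m_1=\lceil(1+\varepsilon)\kappa^{-1}n\ln n\rceil,\qquad m_2=\lceil\varepsilon n\ln n\rceil.$$
By (5) and a union bound, with probability at least $1-Qn^{-\varepsilon}-1/n$ we have
$$k_p(m_1)=0\ \text{ for all primes }p\le Q,\qquad X^i_{m_1}<K\ \text{ for all }i\le n.$$
Condition on any $v_1,\dots,v_{m_1}$ with these properties. Then $k_0(m_1)=0$, every $k_p(m_1)$ is at most $K$, and at most $n$ of them are nonzero. So $\Phi(m)=\sum_pk_p(m)$ satisfies $\Phi(m_1)\le nK$.

Suppose that $m\ge m_1$ and $k_p(m)>0$. Then $p>Q$, and $M_m+p\mathcal L$ lies in a subgroup of index $p$. That subgroup contains the neighbors $v_1,\dots,v_{m_1}$, which span $\mathbb{R}^n$. By Lemma 3.3, the next sample lowers $k_p$ with conditional probability at least $C/n\ge2k_p(m)/(\varepsilon n)$. Summing over $p$ and iterating,
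$$\mathbb E\,\Phi(m_1+m_2)\le nKe^{-2m_2/(\varepsilon n)}\le K/n.$$
Since $\Phi(m)=0$ exactly when $M_m=\mathcal L$, removing the conditioning gives
$$\Pr[T>m_1+m_2]\le Qn^{-\varepsilon}+(K+1)/n.$$
Splitting the samples into independent blocks also gives $\mathbb E\,T\le(m_1+m_2)/\Pr[T\le m_1+m_2]$. Let $n\to\infty$ and then $\varepsilon\to0$. ■

For $\mathbb{Z}^n$ with orthogonal projection, $\mu$ is uniform on $\{\pm e_1,\dots,\pm e_n\}$, and $\mathbb E\,T=n\sum_{j\le n}1/j\sim n\ln n$. The order $n\log n$ is thus optimal. By the second bound of Theorem 3.2, the cubic lattice is asymptotically the slowest to align under orthogonal projection.

**Corollary 3.1.** *Assume A1–A2 and that $r,R$ are known. With $m=O(n\log n)$, Algorithm 2.1 can be implemented to return generators of $\mathcal L$ with probability at least $0.9$. It uses $O(n\log^2n)$ expected projections in Step 2, and a number of null tests polynomial in $n$ and $\log(R/r)$ in Step 1.*

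**Proof:** By (3), the group $M_m$ grows at most $n+\log_2n!$ times. While it is proper, each sample enlarges it with probability at least $1/n$. So $\mathbb E\,T$ is uniformly bounded in each dimension, and Theorem 3.2 gives $\mathbb E\,T\le C_0n\ln n$ for all $n\ge2$, with $C_0$ absolute. Take $m=\lceil50C_0n\ln n\rceil$, $\eta=1/(100nm)$, and sampling error $1/(50m)$. The event $T>m$, the errors of Step 2, and the sampling errors each contribute at most $1/50$ to the failure probability. ■

In the orthogonal case, Lemma 2.2 recovers these generators to any prescribed accuracy from null tests alone. Fewer neighbors suffice if they may be selected.

**Corollary 3.2.** *Under A1–A2, the lattice $\mathcal L$ is generated by at most $2n+\lceil6n\ln\log_2n\rceil$ neighbors. In particular, every lattice of rank $n$ is generated by $O(n\log\log n)$ Voronoi-relevant vectors.*

**Proof:** Start with the group $M$ generated by $n$ independent neighbors, and let $\Phi=\sum_p\dim_{\mathbb F_p}\mathcal L/(M+p\mathcal L)$. By (3), $\Phi\le n\log_2n$. By Theorem 3.1, adjoining a neighbor drawn from $\mu$ lowers $\Phi$ by at least $\Phi/(6n)$ in expectation, so some neighbor does at least as well. After $\lceil6n\ln\log_2n\rceil$ such choices, $\Phi\le n$. Each further choice lowers the integer $\Phi$ until it vanishes. ■

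## 4. An illustration

We now show that the choice of directions matters. Consider the body-centered cubic lattice
$$\mathcal L=\mathbb{Z}^n\cup\big(\mathbb{Z}^n+\tfrac12e\big),\qquad e=(1,\dots,1),$$
with orthogonal projection. Its cell is invariant under signed permutations of the coordinates, so the effect below is not caused by poor scaling.

**Proposition 4.1.** *For every $\sigma>0$ there is $b>0$ with the following property. If $n$ is large and $d$ is uniform on the unit sphere, then with probability at least $1-e^{-bn}$,*
$$P(\alpha d)\in\mathbb{Z}^n\qquad\text{for all }\alpha\in[0,\sigma\sqrt n].$$

**Proof:** Let
$$\phi(t)=\frac14-\operatorname{dist}(t,\mathbb{Z})=\frac2{\pi^2}\sum_{j\ge1,\ j\text{ odd}}\frac{\cos2\pi jt}{j^2}.$$
The function
$$S(y)=\operatorname{dist}\big(y,\mathbb{Z}^n+\tfrac12e\big)^2-\operatorname{dist}(y,\mathbb{Z}^n)^2=\sum_{i=1}^n\phi(y_i)$$
is $\sqrt n$-Lipschitz, and $S(y)>0$ implies $P(y)\in\mathbb{Z}^n$.

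Write $d=g/\|g\|$ with $g$ standard Gaussian. For $0\le s\le\sigma$, the Fourier series gives $\mathbb E\,\phi(sg_i)\ge\beta:=2\pi^{-2}e^{-2\pi^2\sigma^2}$. Fix a grid in $[0,\sigma]$ of spacing at most $\beta/8$. By Hoeffding's inequality and the concentration of $\|g\|$, outside an event of exponentially small probability,
$$S(sg)\ge\beta n/2\ \text{ at every grid point }s,\qquad\big|\|g\|-\sqrt n\big|\le\frac{\beta\sqrt n}{8\sigma}.$$
Each $\alpha d$ in question is then within $\beta\sqrt n/4$ of some such $sg$. Hence $S(\alpha d)\ge\beta n/4>0$. ■

Now run the algorithm of [14] on this lattice, with its parameter $c\in(0,1)$ fixed, $x_0\in\mathbb{Z}^n$, and $\alpha_0\le\sqrt n$. Poll along $[Q_k\ \ {-Q_k}]$, where the $Q_k$ are independent Haar orthogonal matrices. Keep the step size constant after a success, and double it when
$$\|P(x_k+\alpha_kd)-x_k\|\le c\,\alpha_k.$$
Rounding moves a point by at most $\sqrt n/2$, so this test implies $(1-c)\alpha_k\le\sqrt n/2$. Thus $\alpha_k\le\sqrt n/(1-c)$ throughout the run. Apply Proposition 4.1 with $\sigma=1/(1-c)$. For large $n$ and *any* objective, the probability of evaluating a point outside $\mathbb{Z}^n$ in the first $t$ iterations is at most $2nte^{-bn}$. With high probability, half of the lattice remains unseen for exponentially many iterations.

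By Theorem 3.1, each exit neighbor of plateau polling lies in that other half with probability at least $1/n$.

## 5. Discussion and open issues

Under A1–A2, polling next to the iterate is enough to align a mesh with a hidden lattice. The number of neighbors required is bounded in terms of the dimension alone, whatever the conditioning of the lattice or the number of facets of its cell. Alignment identifies the set over which one optimizes, and does not by itself minimize the objective. We leave the following questions open.

- Does (1) hold with $\kappa=1$ for every convex lattice tiling? Is there a proof for Voronoi cells that avoids (2)?
- Is the factor $\log\log n$ in Corollary 3.2 necessary? We do not know whether $O(n)$ neighbors always suffice.
- Sampling the plateau dominates our cost bound. Can a cheaper distribution of directions, learned during the optimization, satisfy an inequality like (1)?
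- Is $\Pr[P(2Y)\in M]\le2^{-k(M)}$ for every subgroup $M$? If so, doubling a random null step would leave any proper sublattice with probability at least $1/2$.
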